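# Realizing functionals of data sets by algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doctor, Mao and Mhaskar represent a learning algorithm by its performance, regarded as a functional of the distribution of the data. They assume that each functional under consideration comes from some algorithm. We ask when this is true for algorithms that see only independent samples, and how many samples are needed. Consider a functional with values in $[\delta,1-\delta]$ on a convex or compact set of densities. We prove that it is the exact expected score of an algorithm whose sample size has exponential tails throughout a total variation neighborhood of the set, if and only if it has a bounded holomorphic extension to a complex neighborhood of the same kind. For convex sets, the constants do not depend on the sample space. This extends the fast simulation theorem of Nacu and Peres from one unknown parameter to **infinitely many**. For analytic densities in $q$ variables, we also find which exponential types guarantee such an algorithm, and show that the optimal tail for Lipschitz functionals has order $\sqrt{(\log n)^q/n}$.

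## 1. Introduction

To compare learning algorithms, it is convenient to forget how they work and record only how well they do. Doctor, Mao and Mhaskar [3] model the data sets of interest by a compact set $\mathbb P$ of probability distributions, and identify an algorithm with the functional on $\mathbb P$ that gives its performance. They take $\mathbb P$ to consist of analytic densities, and estimate the metric entropy of a class of Lipschitz, entire functionals.

To read such an estimate as a count of algorithms, they assume that every functional in the class is the performance of some algorithm [3, Section 1]. This assumption is our subject. An algorithm never sees a distribution. It reads finitely many samples and is assigned a bounded score, such as its accuracy on a test point. Which functionals are expected scores, and which of them can be obtained from few samples?

If the data are tosses of a coin, this is the Bernoulli factory problem of Keane and O'Brien [8]. Nacu and Peres [12, Theorem 2] proved that a real analytic function from a closed subinterval of $(0,1)$ into $(0,1)$ can be realized with a number of tosses having exponential tails. They also proved that such tails on an open set force analyticity. Finite smoothness is studied in [5], and dice and finite collections of coins in [10, 13]. Taylor [16] relates uniform tails for dice to polynomial approximation. All of these works concern finitely many unknown parameters. We know of no earlier characterization of exponential tails for an unknown density.

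The difficulty in infinite dimensions is the following. A holomorphic functional can be expanded in a series whose $n$-th term is a polynomial of degree $n$ and of size $e^{-cn}$ near $\mathbb P$. This term is the expectation of a function of $n$ samples, but that function may be as large as $C^n$. Scaling it down to a probability and multiplying back by a Bernoulli factory costs about $C^n$ samples [6], which gives only polynomial tails. The construction in [12] avoids this by doing arithmetic with the single unknown parameter. Here there is no finite list of parameters, and the empirical measure is not close to the true distribution in total variation. Our main tool is an exact sampling procedure that performs the exponentially large multiplication with $O(n)$ samples, on any sample space.

Section 2 contains the definitions and Section 3 the results. We describe the sampling procedure in Section 4 and give the proofs in Section 5. Two facts about polynomial approximation are proved in the appendix.

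## 2. Basic concepts

We define data sets and algorithms in Section 2.1, polynomial and holomorphic functionals in Section 2.2, and the analytic densities of [3] in Section 2.3.

### 2.1. Data sets and algorithms

Let $(\mathbb X,\lambda)$ be a probability space, and let $\mathcal D\subset L^1(\lambda)$ be the set of probability densities. For a nonempty $\mathbb P\subset\mathcal D$ and $r>0$, put

$$
\mathbb U(r)=\Big\{h\in L^1(\lambda;\mathbb C):\ \int h\,d\lambda=1,\ \inf_{f\in\mathbb P}\|h-f\|_1<r\Big\},\qquad \mathbb P(r)=\mathbb U(r)\cap\mathcal D .
$$

The symbols $\Pr_f$ and $E_f$ refer to independent samples with density $f$. For a tuple $x$ and a set $S$ of positions, $x_S$ is the corresponding subtuple.

**Definition 2.1.** An **algorithm** reads samples one at a time and may use independent randomization. At a stopping time $T$ it returns a score $Y\in[0,1]$. It **realizes** $F:\mathbb P\to[0,1]$ if $\Pr_f(T<\infty)=1$ and $E_fY=F(f)$ for every $f\in\mathbb P$.

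### 2.2. Polynomials and holomorphic functionals

A **polynomial** of degree at most $n$ on the hyperplane $\int h\,d\lambda=1$ is a functional

$$
P(h)=\int_{\mathbb X^n}\phi\,h^{\otimes n}\,d\lambda^n ,
$$

where the kernel $\phi$ is bounded and symmetric. It is *real* if $\phi$ is real. Every continuous polynomial in the Banach space sense has this form, because the $n$-fold projective tensor power of $L^1(\lambda)$ is $L^1(\lambda^n)$ [14, Chapter 2]. For $N\ge n$, the **U-statistic** of $P$ is

$$
U_N(x)=\binom Nn^{-1}\sum_{|S|=n}\phi(x_S),\qquad x\in\mathbb X^N .
$$

It satisfies $E_fU_N=P(f)$. A functional on $\mathbb U(r)$ is **holomorphic** if it is complex Fréchet differentiable within the hyperplane.

Testing on rectangles gives the following fact, for any real function $H$ that is bounded below:

$$
\int H\,g_1\otimes\cdots\otimes g_k\,d\lambda^k\le A\ \text{ for all }g_1,\dots,g_k\in\mathcal D
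\quad\Longrightarrow\quad H\le A\ \text{ a.e.}\tag{2.1}
$$

### 2.3. Analytic densities and entire functionals

In the setting of [3], $\mathbb X=[-1,1]^q$ and $\lambda$ is the product Chebyshev measure. Let $p_{\mathbf k}$, $\mathbf k\in\mathbb Z_+^q$, be the orthonormal Chebyshev polynomials, so that $|p_{\mathbf k}|\le2^{q/2}$. Write $\hat f(\mathbf k)=\int fp_{\mathbf k}\,d\lambda$ and $\mathsf{Proj}_jf=\sum_{|\mathbf k|_1=j}\hat f(\mathbf k)p_{\mathbf k}$. For $0<\rho<1$, the densities in the class $\mathcal A_\rho$ of [3] form the compact convex set

$$
\mathbb P_\rho=\{f\in\mathcal D:\ \|\mathsf{Proj}_jf\|_2\le\rho^j,\ j\ge0\}.
$$

We denote by $\mathcal L$ the set of functionals $\mathbb P_\rho\to[1/4,3/4]$ that are $1$-Lipschitz in $L^2(\lambda)$.

**Definition 2.2.** Let $\mathbf v=(v_{\mathbf k})_{\mathbf k\ne0}$ be positive. A functional $F$ on $\mathbb P_\rho$ is **entire of type $\mathbf v$** if

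$$
F(f)=\lim_{n\to\infty}G\big((\hat f(\mathbf k))_{0<|\mathbf k|_1\le n},0,0,\dots\big),
$$

where $G$ is defined on finitely supported complex sequences, is entire in each finite set of variables, and satisfies $|G(\mathbf z)|\le B\exp(\sum v_{\mathbf k}|z_{\mathbf k}|)$ for some $B$.

This is the growth condition that motivates the classes in [3, Section 3.4]. We impose it directly, rather than through Chebyshev expansions of $G$.

## 3. Main results

Sections 3.1 and 3.2 apply to an arbitrary sample space. Sections 3.3 and 3.4 concern $\mathbb P_\rho$.

### 3.1. Functionals with fast algorithms

**Theorem 3.1.** *Let $\emptyset\neq\mathbb P\subset\mathcal D$, $0<\delta<1/2$, and $F:\mathbb P\to[\delta,1-\delta]$. Consider the following statements, each of which asserts the existence of the positive constants appearing in it.*

**(A)** *Some algorithm realizes $F$ and satisfies $\Pr_f(T>n)\le Be^{-cn}$ for all $f\in\mathbb P(r)$ and $n\ge0$.*

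**(B)** *$F$ has an extension to $\mathbb P(r)$, and there are real polynomials $P_n$ of degree at most $n$ with $|F-P_n|\le Be^{-cn}$ on $\mathbb P(r)$ for all $n\ge0$.*

**(C)** *$F$ has a holomorphic extension to $\mathbb U(r)$ with $|F|\le B$.*

*Then:*

(a) *(A) and (B) are equivalent, and they imply (C).*

(b) *If $\mathbb P$ is convex, or compact in $L^1$, all three statements are equivalent.*

*In part (a), and in part (b) for convex $\mathbb P$, the constants in each conclusion depend only on $\delta$ and the constants in the hypothesis. In particular, they do not depend on $\mathbb X$, $\lambda$ or $\mathbb P$.*

For a two-point space, the implication (C)$\Rightarrow$(A) contains the constructive half of [12, Theorem 2]. For dice, it gives tail bounds independent of the number of faces. For $\mathbb P_\rho$, it gives bounds independent of $q$ and $\rho$. By truncation, $O(\log(1/\epsilon))$ samples then reproduce $F$ to within $\epsilon$, with a constant depending only on $B,r,\delta$.

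**Remark 3.1.** Holomorphy is required only near $\mathbb P$. For example, let $\Phi$ be a measurable map from $\mathbb X$ into the unit ball of a separable real Hilbert space, and let $\Sigma_h=\int\Phi\otimes\Phi\;h\,d\lambda$. Suppose that on a convex $\mathbb P$ the top eigenvalue $\sigma(f)$ of $\Sigma_f$ is simple, with spectral gap at least $\gamma$. Since $\|\Sigma_h-\Sigma_f\|\le\|h-f\|_1$, the eigenvalue with largest real part is bounded and holomorphic on $\mathbb U(\gamma/4)$ [7, Chapter VII]. Hence $(1+2\sigma)/4$ is realized exactly, with exponential tails that depend only on $\gamma$.

**Remark 3.2.** Part (b) needs some hypothesis on $\mathbb P$. Let $\varepsilon_i$ be independent Rademacher functions, and let $\mathbb P=\{1,1+\varepsilon_1,1+\varepsilon_2,\dots\}$. These densities are at mutual distance $1$, so every $F$ satisfies (C). However, $P(1+\varepsilon_i)\to P(1)$ for every polynomial $P$, so (B) forces $F(1+\varepsilon_i)\to F(1)$.

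### 3.2. Exact sampling

The proof of Theorem 3.1 rests on the next result, which assumes no bound on $\sup\psi$.

**Theorem 3.2.** *Let $b,\epsilon\in(0,1]$, $N\ge6/b$, and $K=\lceil3000\,b^{-3}\epsilon^{-2}\rceil$. For every symmetric measurable $\psi:\mathbb X^N\to[0,\infty)$ there is a procedure that reads $T$ samples, either fails or returns a point of $\mathbb X^N$, and has the following property. If $f\in\mathcal D$ satisfies*

$$
E_{(1-\epsilon)f+\epsilon g}\,\psi\le e^{-bN}\qquad\text{for all }g\in\mathcal D,\tag{3.1}
$$

*then, for all measurable $A\subset\mathbb X^N$ and all $t\ge0$,*

$$
{\Pr}_f(\text{a point of }A\text{ is returned})=\int_A\psi f^{\otimes N}d\lambda^N,\qquad
{\Pr}_f(T>t)\le\exp\Big(\frac{bN}4-\frac{bt}{16K}\Big).\tag{3.2}
$$

In particular, if a symmetric event remains exponentially rare under contamination, its probability can be multiplied exactly by an exponentially large factor, using $O(N)$ samples.

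### 3.3. Entire functionals

**Theorem 3.3.** (a) *If $\sum v_{\mathbf k}<\infty$, every entire functional $\mathbb P_\rho\to[\delta,1-\delta]$ of type $\mathbf v$ satisfies (A).*

(b) *If $\sum v_{\mathbf k}=\infty$, there is an affine $F\in\mathcal L$ of type $\mathbf v$ such that every algorithm realizing $F$ has $E_fT=\infty$ at $f=1$.*

The definition of exponential type in [3, Definition 2.3(c)] uses a summable sequence, whereas the sequence chosen in [3, Theorem 3.4] is not summable. Theorem 3.3 shows that this difference separates exponential tails from an infinite mean.

The functional constructed for part (b) is a uniform limit on $\mathbb P_\rho$ of polynomials of degree one. Thus $\mathbb P(r)$ cannot be replaced by $\mathbb P$ in statement (B).

### 3.4. Lipschitz functionals

**Theorem 3.4.** *There are $c_1,c_2>0$, depending only on $q$ and $\rho$, such that the following hold.*

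(a) *Every $F\in\mathcal L$ is realized by an algorithm with $\Pr_f(T>n)\le c_1\sqrt{(\log n)^q/n}$ for all $f\in\mathbb P_\rho$ and $n\ge2$.*

(b) *For each sufficiently large $n$ there is $F\in\mathcal L$ such that every algorithm realizing it has $\sup_{f\in\mathbb P_\rho}\Pr_f(T>n)\ge c_2\sqrt{(\log n)^q/n}$.*

So the assumption in [3] holds for all Lipschitz functionals once their range is normalized, but the algorithms may be slow.

## 4. Computational issues

We now describe the procedure of Theorem 3.2. Our cost is the number of samples, and we make no claim about the number of arithmetic operations.

The simplest plan is to read $M\gg N$ samples and select $N$ of them with probability proportional to $\psi$. This works when the average of $\psi$ over all selections is at most $1$. The rare samples on which the average is larger have to be produced more often than they occur naturally. We arrange this by keeping some points fixed and generating the remaining points recursively.

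Put

$$
\Gamma=e/\epsilon,\qquad \Lambda=4/b,\qquad \eta=e^{-bN/2}.
$$

The procedure $\mathsf{Sample}(j,\psi)$ takes a level $j\ge1$ and a symmetric function $\psi\ge0$ on $\mathbb X^m$, where $0\le m\le N$. Let $M=2^jKN$. For a tuple $x$ of length at most $M$ and a set $R$ of its positions, define

$$
u_R(x)=\binom Mm^{-1}\sum_{S\supset R,\ |S|=m}\psi(x_S),\qquad u=u_\emptyset,\qquad u^*=\max_R\Lambda^{|R|}u_R,\qquad \theta=\min(u,1)\,\mathbf 1_{\{u^*\ge\eta\}} .
$$

Here $S$ runs over sets of positions of $x$. The normalization does not depend on the length of $x$, so deleting entries cannot increase $u$ or $u^*$. Also define

$$
w_k=(2\Gamma)^k\binom mk\binom M{m-k}\Big/\binom Mm,\qquad W=\sum_{k=0}^mw_k .
$$

**Procedure $\mathsf{Sample}(j,\psi)$.**

1. Choose $k$ with probability $w_k/W$, and read a tuple $x$ of $M-m+k$ new samples.
2. With probability $1-\theta(x)$, read a tuple $y$ of $m-k$ new samples. Otherwise, choose a set $R$ of $k$ positions of $x$ with probability $u_R(x)/\big(\binom mk u(x)\big)$, and obtain $y$ from $\mathsf{Sample}\big(j+1,\,W\Gamma^{-k}\psi(x_R,\cdot)\big)$. If that call fails, fail.
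3. Let $z\in\mathbb X^M$ be a uniformly random permutation of $(x,y)$. Continue with probability $u(z)/\pi(z)$, and otherwise fail.
4. Choose a set $S$ of $m$ positions with probability proportional to $\psi(z_S)$, and return $z_S$.

The function in step 3 is $\pi=\pi_0+\pi_1$, where

$$
\pi_0(z)=\sum_{k=0}^m\frac{w_k}W\binom M{m-k}^{-1}\sum_{|A|=m-k}\big(1-\theta(z_{A^c})\big),\tag{4.1}
$$

$$
\pi_1(z)=\binom Mm^{-1}\sum_{|S|=m}\psi(z_S)\sum_{R\subset S}2^{|R|}\,u_R(z^{S,R})\,\frac{\theta(z^{S,R})}{u(z^{S,R})}.\tag{4.2}
$$

Here $z^{S,R}$ is $z$ with the positions in $S\setminus R$ deleted, and $0/0=0$. Lemma 5.2 shows that $u\le\pi$, so step 3 is well defined. Nothing in the procedure depends on $f$.

## 5. Proofs

Section 5.1 contains three estimates for the procedure, from which Theorem 3.2 is deduced in Section 5.2. Theorems 3.1, 3.3 and 3.4 are proved in Sections 5.3–5.5.

### 5.1. Combinatorial inequalities

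Fix $f\in\mathcal D$ and let $\mu=f\lambda$. For a symmetric $\psi\ge0$ on $\mathbb X^m$, put

$$
[\psi]=\max_{0\le k\le m}\ \Gamma^{-k}\operatorname*{ess\,sup}_{y\in\mathbb X^k}\int\psi(y,x)\,d\mu^{m-k}(x),
$$

where the essential supremum is taken with respect to $\mu^k$. By Fubini's theorem,

$$
[\psi(y,\cdot)]\le\Gamma^k[\psi]\qquad\text{for $\mu^k$-almost every }y.\tag{5.1}
$$

Controlling a polynomial by such conditional expectations is an idea of Kim and Vu [9]. A bound on $[\psi]$ is also an analogue of the spread condition in [1]. The weighting by overlaps in (4.2) resembles the second moment argument in [11].

**Lemma 5.1.** *If (3.1) holds, then $[\psi]\le e^{-bN}$.*

*Proof.* Given $g_1,\dots,g_k\in\mathcal D$, apply (3.1) to the density $(1-\epsilon k/N)f+(\epsilon/N)\sum g_i$. Expand its $N$-th tensor power, and keep only the terms in which each $g_i$ occurs exactly once. This gives

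$$
e^{-bN}\ge\epsilon^k\,\frac{N!}{(N-k)!}\,\frac{(N-k)^{N-k}}{N^N}\int\psi\;g_1\otimes\cdots\otimes g_k\otimes f^{\otimes(N-k)}\,d\lambda^N .
$$

The product of the two fractions equals $\prod_{i=N-k+1}^N(1-1/i)^{i-1}\ge e^{-k}$. Now use (2.1). ∎

**Lemma 5.2.** *For every $j$, $\psi$ and $z\in\mathbb X^M$, we have $\pi(z)\ge u(z)$.*

*Proof.* Write $u=u(z)$. By (4.1), $\pi_0(z)\ge1-\min(u,1)$, which suffices if $u\le1/2$. Suppose that $u>1/2$. Fix $S$ with $|S|=m$, and for $R\subset S$ put

$$
a(R)=u_R(z^{S,R})=\binom Mm^{-1}\sum_{|S'|=m,\ S'\cap S=R}\psi(z_{S'}).
$$

Then $\sum_{R\subset S}a(R)=u$. We claim that

$$
\sum_{R\subset S}2^{|R|}a(R)\,\mathbf 1_{\{u^*(z^{S,R})\ge\eta\}}\ge u.\tag{5.2}
$$

If $a(\emptyset)\ge\eta$, then $u^*(z^{S,R})\ge u(z^{S,R})\ge a(\emptyset)\ge\eta$ for every $R$, and (5.2) follows.

Suppose that $a(\emptyset)<\eta$, and call $R$ *light* if $a(R)<\eta\Lambda^{-|R|}$. Since $bN\ge6$,

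$$
\sum_{R\text{ light}}a(R)\le\eta(1+1/\Lambda)^m\le e^{-bN/4}\le1/4 .
$$

Every other $R$ is nonempty and satisfies $u^*(z^{S,R})\ge\Lambda^{|R|}a(R)\ge\eta$. The left side of (5.2) is therefore at least $2(u-1/4)\ge u$. This proves the claim.

For $0<t\le u$ we have $\min(t,1)/t\ge1/\max(u,1)$. Hence (4.2) and (5.2) give $\pi_1(z)\ge u^2/\max(u,1)$. If $u\ge1$, we are done. If $u<1$, then $\pi(z)\ge1-u+u^2\ge u$. ∎

**Lemma 5.3.** *At level $j$, with $p=2^j$ and $z\sim\mu^M$,*

$$
E\,u^*(z)^p\le\Big([\psi]\exp\big((\Gamma+\Lambda^2\Gamma^2)N/K\big)\Big)^p .
$$

*Proof.* Let $S_1,\dots,S_p$ be independent uniform $m$-subsets of $\{1,\dots,M\}$, and put $V_i=\bigcup_{l<i}S_l$. Integrate successively over the variables in $S_p\setminus V_p,\ S_{p-1}\setminus V_{p-1},\dots$. This yields

$$
E\,u_R(z)^p=E\prod_{i=1}^p\mathbf 1_{\{R\subset S_i\}}\psi(z_{S_i})\le[\psi]^p\,E\prod_{i=1}^p\mathbf 1_{\{R\subset S_i\}}\Gamma^{|S_i\cap V_i|}.
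$$

A given set of $l$ positions lies in $S_i$ with probability at most $(N/M)^l$, and $|V_i|\le pN$. Conditionally on $S_1,\dots,S_{i-1}$, the $i$-th factor on the right therefore has expectation at most

$$
\sum_{R'\subset V_i\setminus R}(\Gamma N/M)^{|R|+|R'|}\le(\Gamma N/M)^{|R|}e^{\Gamma pN^2/M}=(\Gamma N/M)^{|R|}e^{\Gamma N/K}.
$$

Finally, $(u^*)^p\le\sum_R\Lambda^{p|R|}u_R^p$. Since $p\ge2$ and $\Lambda\Gamma N\le M$,

$$
\sum_R(\Lambda\Gamma N/M)^{p|R|}\le\big(1+(\Lambda\Gamma N/M)^2\big)^M\le e^{\Lambda^2\Gamma^2N/K}.
$$

Combining these estimates proves the lemma. ∎

### 5.2. Proof of Theorem 3.2

We run $\mathsf{Sample}(1,\psi)$.

*Number of samples.* Since $M\ge2N$, we have $\binom M{m-k}/\binom Mm\le(2N/M)^k$. At level $j$ it follows that

$$
W\le(1+4\Gamma N/M)^N\le\exp(4\Gamma N2^{-j}/K).
$$

By Lemma 5.1 and (5.1), the argument $\psi_j$ of the call at any level $j$ almost surely satisfies

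$$
[\psi_j]\le\exp(-bN+4\Gamma N/K)\le1.\tag{5.3}
$$

Our choice of $K$ gives $(5\Gamma+\Lambda^2\Gamma^2)/K\le6\Lambda^2\Gamma^2/K\le b/4$.

The call at level $j$ makes a recursive call only if $u^*(x)\ge\eta$. The tuple $x$ is independent of $\psi_j$ given its length, and extending it by independent samples to length $M$ can only increase $u^*$. Markov's inequality, Lemma 5.3 and (5.3) thus give

$$
{\Pr}_f(\text{level }j+1\text{ is reached})\le\exp(-2^jbN/4).\tag{5.4}
$$

Levels $1,\dots,j$ together read fewer than $2^{j+1}KN$ samples. For $t\ge4KN$, choose $j\ge1$ with $2^{j+1}KN\le t<2^{j+2}KN$. Then (5.4) yields $\Pr_f(T>t)\le e^{-bt/(16K)}$. For $t<4KN$, the bound in (3.2) exceeds $1$.

*Exactness.* Say that a call with argument $\psi$ is *exact* if its output has the subprobability law $\psi\,d\mu^m$. Consider a call whose recursive call is almost surely exact. Given $k$, the pair $(x,y)$ then has, with respect to $\mu^M$, the subprobability density

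$$
1-\theta(x)+\theta(x)\sum_{|R|=k}\frac{u_R(x)}{\binom mku(x)}\,W\Gamma^{-k}\psi(x_R,y).
$$

Average over $k$ and over the set $A$ of positions that $y$ occupies after the permutation. The term $1-\theta(x)$ gives $\pi_0$. The other term gives $\pi_1$, on putting $S=A\cup R$ and using

$$
\frac{w_k}W\binom M{m-k}^{-1}\binom mk^{-1}W\Gamma^{-k}=2^k\binom Mm^{-1}.
$$

So $z$ has density $\pi$. By Lemma 5.2, it has density $u$ after step 3. After step 4, the pair $(z,S)$ has density $\binom Mm^{-1}\psi(z_S)$. Hence $z_S$ has law $\psi\,d\mu^m$, and the call is exact.

Now replace the call at level $J$ by an ideal exact one. This is possible because its total mass is at most $1$, by (5.3). By backward induction, the modified call at level $1$ is exact. The modified and actual procedures agree unless level $J$ is reached. Letting $J\to\infty$ and using (5.4) completes the proof. ∎

### 5.3. Proof of Theorem 3.1

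We first show that a local bound on a polynomial controls its U-statistic, once the sample size is a constant multiple of the degree.

**Lemma 5.4.** *Let $P$ be a real polynomial of degree at most $n$, where $n\ge1$. Let $f\in\mathcal D$ and $s,\gamma\in(0,1]$. Suppose that $|P(f+h)|\le A$ for all complex $h$ with $\int h\,d\lambda=0$ and $\|h\|_1\le s$. If $N\ge60n/(\gamma s)^2$, then $E_f|U_N-P(f)|\le\gamma A$.*

*Proof.* Let $\phi$ be the kernel of $P$, let $\mu=f\lambda$, and put

$$
H_k(x_1,\dots,x_k)=\binom nk\int\phi\;d\big((\delta_{x_1}-\mu)\otimes\cdots\otimes(\delta_{x_k}-\mu)\otimes\mu^{n-k}\big).
$$

Writing each point mass as $\mu+(\delta_x-\mu)$ gives Hoeffding's decomposition [4],

$$
U_N(x)-P(f)=\sum_{k=1}^n\binom Nk^{-1}\sum_{|S|=k}H_k(x_S).
$$

The summands are orthogonal, since $H_k$ has mean zero in each variable.

For $g_1,\dots,g_k\in\mathcal D$, the coefficient of $t_1\cdots t_k$ in $P\big(f+\sum t_i(g_i-f)\big)$ is $k!\int H_k\,g_1\otimes\cdots\otimes g_k\,d\lambda^k$. Cauchy's estimate on the torus $|t_i|=s/(2k)$ bounds this coefficient by $A(2k/s)^k$. By (2.1), $|H_k|\le A(2e/s)^k$ almost everywhere. Since $\binom Nk\ge(N/n)^k$ for $k\le n$,

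$$
E_f|U_N-P(f)|^2\le A^2\sum_{k\ge1}\Big(\frac{4e^2n}{s^2N}\Big)^k\le A^2\sum_{k\ge1}(\gamma^2/2)^k\le\gamma^2A^2 .\qquad∎
$$

*Proof of Theorem 3.1.* We may assume that $c,r\le1$ in each hypothesis. Part (b) follows from part (a) and Lemma A.2, so it remains to prove part (a).

**(A)$\Rightarrow$(B).** Extend $F$ by $F(f)=E_fY$, and take $P_n(f)=E_f\big(Y\mathbf 1_{\{T\le n\}}\big)$.

**(B)$\Rightarrow$(C).** The polynomials $Q_n=P_n-P_{n-1}$ satisfy $|Q_n|\le4Be^{-cn}$ on $\mathbb P(r)$. By Lemma A.1, there is $t=t(r,c)\in(0,r]$ such that

$$
|Q_n|\le4Be^{-cn/2}\quad\text{on }\mathbb U(t).\tag{5.5}
$$

Also $|P_0|\le B+1$. Hence $P_0+\sum Q_n$ is a holomorphic extension of $F$ to $\mathbb U(t)$. This extension and all the $P_n$ are bounded there by some $B_1=B_1(B,c)\ge1$.

**(B)$\Rightarrow$(A).** We keep this notation and put $s=\delta t/(16B_1)$. For $f\in\mathbb P$ and $g\in\mathcal D$ with $\|g-f\|_1<t$, the Schwarz lemma gives $|F(g)-F(f)|\le2B_1\|g-f\|_1/t$. So $F$ takes values in $[3\delta/4,1-3\delta/4]$ on $\mathbb P(2s)$. Since $3s\le t$, the bounds on $\mathbb U(t)$ allow us to use Lemma 5.4 at every $g\in\mathbb P(2s)$.

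Choose $n_0=n_0(B,c,\delta)$ such that

$$
cn_0\ge48,\qquad 16Be^{-cn_0/8}\le1,\qquad Be^{-cn_0}\le\delta/4,\qquad \sum_{n>n_0}e^{-cn/4}\le\delta/2 .
$$

We shall define kernels $\tau_n$ and weights $\omega_n$ for $n\ge n_0$, and put $\psi_n=2|\tau_n|/\omega_n$.

*The terms with $n>n_0$.* Let $L=\lceil60/s^2\rceil$, let $\tau_n$ be the U-statistic of $Q_n$ on $Ln$ points, and let $\omega_n=e^{-cn/4}$. By (5.5) and Lemma 5.4 with $\gamma=1$,

$$
E_g\psi_n\le16Be^{-cn/4}\le e^{-cn/8},\qquad g\in\mathbb P(2s).\tag{5.6}
$$

*The initial term.* Let $\gamma=e^{-6}\delta/(4B_1)$ and $N_0=\lceil60n_0/(\gamma s)^2\rceil$, and let $U$ be the U-statistic of $P_{n_0}$ on $N_0$ points. Let $\phi_0$ be the point of $[\delta/2,1-\delta/2]$ nearest to $U$. Put $\tau_{n_0}=U-\phi_0$ and $\omega_{n_0}=\delta/2$. For $g\in\mathbb P(2s)$, the number $P_{n_0}(g)$ lies in this interval, so $|\tau_{n_0}|\le|U-P_{n_0}(g)|$. By Lemma 5.4,

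$$
E_g\psi_{n_0}\le4\gamma B_1/\delta=e^{-6},\qquad g\in\mathbb P(2s).\tag{5.7}
$$

Let $f\in\mathbb P(s)$ and $\epsilon=s/2$. Every density $(1-\epsilon)f+\epsilon g$ with $g\in\mathcal D$ lies in $\mathbb P(2s)$. By (5.6) and (5.7), Theorem 3.2 applies to $\psi_n$, with $b=c/(8L)$ when $n>n_0$ and with $b=6/N_0$ when $n=n_0$.

*The algorithm.* Let $\omega=\sum_{n\ge n_0}\omega_n\le\delta$.

- With probability $\omega_n$, run the procedure for $\psi_n$. The score is $(1+\operatorname{sign}\tau_n(x))/2$ if it returns $x$, and $1/2$ if it fails.
- With probability $1-\omega$, read $N_0$ samples. The score is $(\phi_0-\omega/2)/(1-\omega)$, which lies in $[0,1]$.

By (3.2), the expected score in branch $n$ is $1/2+E_f\tau_n/\omega_n$. Therefore

$$
E_fY=E_f\phi_0+\sum_{n\ge n_0}E_f\tau_n=P_{n_0}(f)+\sum_{n>n_0}Q_n(f)=F(f).
$$

Let $\alpha$ be the smaller of the two values of $b/(16K)$ that occur. Again by (3.2),

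$$
{\Pr}_f(T>\ell)\le\mathbf 1_{\{\ell<N_0\}}+\Big(e^{3/2}+\sum_{n>n_0}e^{-cn/4+cn/32}\Big)e^{-\alpha\ell}.
$$

This proves (A), with radius $s$ and with constants depending only on $B,c,r,\delta$. ∎

### 5.4. Proof of Theorem 3.3

(a) Take $\mathbb P=\mathbb P_\rho$. For $h\in\mathbb U(1)$ we have $|\hat h(\mathbf k)|\le R:=2^{q/2+1}$. Cauchy's estimate on a circle of radius $1/v_{\mathbf k}$ gives

$$
|\partial G/\partial z_{\mathbf k}|\le eBe^{R|\mathbf v|_1}v_{\mathbf k}\qquad\text{for }|\mathbf z|_\infty\le R .
$$

Hence the bounded holomorphic functionals $G\big((\hat h(\mathbf k))_{0<|\mathbf k|_1\le n},0,\dots\big)$ converge uniformly on $\mathbb U(1)$. So (C) holds, and Theorem 3.1 applies.

(b) Divide the indices into finite blocks $I_1,I_2,\dots$ with $V_i=\sum_{\mathbf k\in I_i}v_{\mathbf k}\ge1$. Put $a_{\mathbf k}=\sqrt{1-\rho^2}\,v_{\mathbf k}/(6iV_i)$ for $\mathbf k\in I_i$. Then

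$$
0\le a_{\mathbf k}\le v_{\mathbf k},\qquad\sum a_{\mathbf k}=\infty,\qquad|\mathbf a|_2\le\sqrt{1-\rho^2}/4 .
$$

Thus $F(f)=\frac12+\sum a_{\mathbf k}\hat f(\mathbf k)$ belongs to $\mathcal L$ and is of type $\mathbf v$.

The Fejér kernel

$$
g_J(\mathbf x)=\prod_{i=1}^q\Big(1+\sqrt2\sum_{l=1}^J\Big(1-\frac l{J+1}\Big)p_l(x_i)\Big)
$$

is a density. Its coefficients are nonnegative, and $\lim_J\hat g_J(\mathbf k)\ge1$ for each $\mathbf k$. For small $t>0$, the density $f_t=1-t+tg_J$ lies in $\mathbb P_\rho$.

We obtain samples from $f_t$ by replacing each sample from $f=1$, independently with probability $t$, by a sample from $g_J$. The two runs of an algorithm agree unless a replacement occurs before the run on $f=1$ stops. This has probability at most $tE_1T$. Hence

$$
E_1T\ge\frac{F(f_t)-F(1)}t=\sum a_{\mathbf k}\hat g_J(\mathbf k).
$$

By Fatou's lemma, the right side tends to infinity with $J$. ∎

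### 5.5. Proof of Theorem 3.4

(a) We adapt the halving argument of [12, Proposition 10]. Extend $F$ to a $1$-Lipschitz map $L^2\to[1/4,3/4]$. Let $\Pi_j$ be the nearest point projection onto the ball of radius $\rho^j$ in the range of $\mathsf{Proj}_j$. For $x\in\mathbb X^n$, put

$$
\tilde f_x=\sum_{j\ge0}\Pi_j\Big(\frac1n\sum_{i=1}^n\sum_{|\mathbf k|_1=j}p_{\mathbf k}(x_i)\,p_{\mathbf k}\Big),\qquad \phi_n(x)=F(\tilde f_x),
$$

$$
e_n^2=\sum_{j\ge0}\min\Big(4\rho^{2j},\ \frac{2^q}n\binom{j+q-1}{q-1}\Big).
$$

Splitting the last sum at $j=\log n/(2\log(1/\rho))$ shows that $e_n^2=O((\log n)^q/n)$.

Each $\Pi_j$ is a contraction, so $E_f\|\tilde f_x-f\|_2^2\le e_n^2$ for $f\in\mathbb P_\rho$. In particular, $E_f\phi_n\to F(f)$.

Now fix any $z\in\mathbb X^{2n}$, and let $S$ be a uniformly random set of $n$ positions. The variance of a mean sampled without replacement is at most that of a mean sampled with replacement. Hence $E_S\|\tilde f_{z_S}-\tilde f_z\|_2^2\le e_n^2$. The function $D_n(z)=\phi_{2n}(z)-E_S\phi_n(z_S)$ therefore satisfies

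$$
|D_n|\le e_n,\qquad E_fD_n=E_f\phi_{2n}-E_f\phi_n .
$$

Let $\omega_i=2e_{2^i}$, and choose $i_0$ with $\omega=\sum_{i\ge i_0}\omega_i\le1/2$. With probability $\omega_i$, where $i\ge i_0$, read $2^{i+1}$ samples and return $1/2+D_{2^i}/\omega_i$. With probability $1-\omega$, read $2^{i_0}$ samples and return $(\phi_{2^{i_0}}-\omega/2)/(1-\omega)$. The scores lie in $[0,1]$, and their expectation telescopes to $F(f)$. For $n\ge2^{i_0}$,

$$
{\Pr}_f(T>n)\le\sum_{2^{i+1}>n}\omega_i=O\big(\sqrt{(\log n)^q/n}\big).
$$

Increasing $c_1$ covers the smaller values of $n$.

(b) We use the standard second moment bound for a randomly signed mixture. Put

$$
J=\Big\lfloor\frac{\log n}{4\log(1/\rho)}\Big\rfloor,\qquad d=\binom{J+q}q-1,\qquad\Delta=\sqrt{d/n},\qquad A=e\rho^{-16}.
$$

By a volume comparison, the ball of radius $\Delta$ in $\operatorname{span}\{p_{\mathbf k}:0<|\mathbf k|_1\le J\}$ contains $M\ge A^d$ points $h_i$ at mutual distance at least $\Delta/A$. For large $n$, we have $\Delta\le n^{-1/4}\le\rho^J$ and $\|h_i\|_\infty\le2^{q/2}\sqrt d\,\Delta\le1$. So $f_i=1+h_i\in\mathbb P_\rho$.

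We have $\|f_i^{\otimes n}\|_2^2\le(1+\Delta^2)^n\le e^d$. Averaging over signs, we find $\sigma_i=\pm1$ such that, for large $n$,

$$
\Big\|\frac1M\sum_i\sigma_if_i^{\otimes n}\Big\|_2\le(e^d/M)^{1/2}\le\rho^{8d}\le\frac1n.\tag{5.8}
$$

The values $F(f_i)=1/2+\sigma_i\Delta/(2A)$ extend to a functional in $\mathcal L$. Suppose that an algorithm realizes $F$, and let $\beta=\sup_{f\in\mathbb P_\rho}\Pr_f(T>n)$. Truncating it gives $\phi:\mathbb X^n\to[0,1]$ with $|F(f_i)-E_{f_i}\phi|\le\beta$ for all $i$. By (5.8),

$$
\frac\Delta{2A}=\frac1M\sum_i\sigma_i\Big(F(f_i)-\frac12\Big)\le\beta+\Big|\frac1M\sum_i\sigma_iE_{f_i}\Big(\phi-\frac12\Big)\Big|\le\beta+\frac1n .
$$

Since $d$ has order $(\log n)^q$, part (b) follows. ∎

## 6. Conclusions

We examined the assumption that a functional of the data distribution is the performance of an algorithm. For normalized Lipschitz functionals on analytic densities it is true, although the expected sample size can be infinite even for affine functionals. Exponential tails that persist under small perturbations of the data correspond exactly to bounded holomorphy in total variation. On convex sets, this correspondence does not depend on the dimension. We have not determined the best dependence of the exponential rate on the radius of holomorphy.

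## Appendix A. Degree of approximation

### A.1. Growth of polynomials

**Lemma A.1.** *For $r,\kappa\in(0,1]$ there is $t=t(r,\kappa)\in(0,r]$ such that every polynomial $P$ of degree at most $n$ satisfies*

$$
\sup_{\mathbb U(t)}|P|\le e^{\kappa n}\sup_{\mathbb P(r)}|P| .
$$

*Proof.* Choose $t\le r$ so that the disc $|\zeta|\le t$ lies inside the Bernstein ellipse of $[0,r/9]$ with parameter $e^{\kappa/4}$. Let $h\in\mathbb U(t)$, and take $f\in\mathbb P$ with $\|h-f\|_1<t$.

Split the real and imaginary parts of $h-f$ into positive and negative parts. This gives $h-f=\sum_{i=1}^4z_ig_i$, with $g_i\in\mathcal D$, $|z_i|\le t$ and $\sum z_i=0$. Thus $P(h)$ is the value at $\boldsymbol\zeta=\mathbf z$ of the polynomial

$$
\boldsymbol\zeta\mapsto P\Big(f+\sum_{i=1}^4\zeta_i(g_i-f)\Big).
$$

For $\boldsymbol\zeta\in[0,r/9]^4$, the argument of $P$ lies in $\mathbb P(r)$. Apply Bernstein's growth inequality in each of the four variables. ∎

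### A.2. Holomorphic functionals

**Lemma A.2.** *If $\mathbb P$ is convex or compact, then (C) implies (B). For convex $\mathbb P$, the constants in (B) depend only on those in (C).*

*Proof.* It suffices to find complex polynomials that approximate the holomorphic extension, and then to take real parts.

*Convex sets.* We use the classical device of re-expanding after a conformal map; see [12, Theorem 19] and [2, Chapter 2] for related uses. Let $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<r/4\}$. Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi(\sigma)=1$, where $\sigma=\sigma(r)\in(0,1)$.

Fix $f_0\in\mathbb P$. For $g\in\mathbb P(r/2)$, convexity gives $f_0+\zeta(g-f_0)\in\mathbb U(r)$ for all $\zeta\in\Omega$. Hence

$$
F\big(f_0+\chi(w)(g-f_0)\big)=\sum_{k\ge0}R_k(g)\,w^k\quad(|w|<1),\qquad|R_k(g)|\le B .
$$

Since $\chi(0)=0$, each $R_k$ is a fixed linear combination of the Taylor terms of $F$ at $f_0$ of order at most $k$. It is therefore a polynomial of degree at most $k$. Setting $w=\sigma$, we obtain

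$$
\Big|F-\sum_{k\le n}\sigma^kR_k\Big|\le\frac{B\sigma^{n+1}}{1-\sigma}\qquad\text{on }\mathbb P(r/2).
$$

*Compact sets.* Let $t=r/40$. Choose a finite partition of $\mathbb X$ whose conditional expectation $V$ satisfies $\|f-Vf\|_1<t$ on $\mathbb P$. Let $H$ be the finite dimensional affine space of complex step functions for this partition with integral $1$. Let $\Omega=H\cap\mathbb U(r/2)$, and let $Z$ be the set of real elements of $H$ at distance at most $3t$ from $\mathbb P$. Then $Z\subset\Omega$ is compact and has nonempty real interior. For $g\in\mathbb P(t)$, we have $Vg\in Z$ and $\|g-Vg\|_1\le3t$.

By the Bernstein–Walsh–Siciak theorem [15], a function holomorphic near a compact subset of $\mathbb R^d$ is approximated there by polynomials of degree $n$ at a geometric rate. Baire's theorem makes the rate uniform on the unit ball of $H^\infty(\Omega)$. Interpolation $L_nG=\sum_iG(v_i)\ell_i$ at Fekete points of $Z$ has norm at most the number of nodes, which grows polynomially in $n$. Hence there are $C>0$ and $\sigma<1$ such that

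$$
\sup_Z|G-L_nG|\le C\sigma^n\sup_\Omega|G|,\qquad G\in H^\infty(\Omega).
$$

For $v\in\Omega$, $\int w\,d\lambda=0$ and $\|w\|_1\le3t$, expand $F(v+w)=\sum_kF_k(v)[w]$ into terms homogeneous in $w$. These terms are holomorphic in $v$, and Cauchy's estimate gives $|F_k(v)[w]|\le B2^{-k}$. The polynomial

$$
g\mapsto\sum_{k\le n}\sum_i\ell_i(Vg)\,F_k(v_i)[g-Vg]
$$

has degree at most $2n$, and differs from $F$ on $\mathbb P(t)$ by at most $2CB\sigma^n+B2^{-n}$. ∎
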